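# A short proof of the large sample fluid limit of the Zig-Zag algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zig-Zag process can sample from a Bayesian posterior while reading only a few observations at each step. Agrawal, Bierkens and Roberts proved that, as the data set grows, its transient trajectories converge to the solution of an explicit ODE, with or without subsampling and control variates. We give a short proof of this theorem. An identity for the two-valued velocity, evaluated along the limiting trajectory, reduces the averaging to one integration by parts and the inequalities of Doob and Gronwall. The proof needs no coupling, intermediate time scale, stopping time or martingale problem, and it gives an error bound. Its two lemmas also yield the scaling limits in the stationary phase.

## 1. Introduction

Samplers built on piecewise deterministic Markov processes [7] move along simple paths and change direction at random times. For the Zig-Zag sampler of Bierkens, Fearnhead and Roberts [5], each decision to turn can be based on a random subsample of the data without altering the invariant distribution. The price is a larger number of turns, which slows the process down.

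Agrawal, Bierkens and Roberts [2] quantified this price as the number $n$ of observations tends to infinity. Their main result on the transient phase, [2, Theorem 3.4], says that the position process converges to the solution of an ODE. Its drift is the expected score, damped by a factor that depends on the subsampling scheme. They also found the scaling limits near the posterior mode. The survey [3] presents these results and refers to [2] for the details. Other transient regimes are studied in [1].

The proof of the fluid limit in [2] has two parts. The first is a law of large numbers for the switching rates. The second is an averaging argument in eight lemmas. Test functions are smoothed by the semigroup over a time $n^{-\delta}$, the velocity is coupled with a chain whose rates are frozen, and that chain is shown to equilibrate. Tightness and a convergence theorem for martingale problems finish the proof.

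There are also general averaging methods. The theorem of Faggionato, Gabrielli and Ribezzi Crivellari [10, Theorem 2.2] concerns large multiples of fixed $C^1$ rates with an irreducible fast chain. It does not cover the present rates, which depend on the data, have kinks, and may vanish in one direction. Closest to our argument is the corrector method of Luczak and Norris [14], which extends the martingale and Gronwall approach to fluid limits [13, 6]. It adds to the slow variable a small function of the current state, stops the process when it leaves a tube around the limiting path, and shows that the tube is rarely left. For Zig-Zag processes the corrector is explicit, and it is used for diffusion limits in [4] and [2, Appendix E]; see also [11].

### 1.1. Contributions and summary of the results

We prove [2, Theorem 3.4] in full: for all three versions of the algorithm, for bounded or growing subsamples, and for almost every data sequence (Theorem 3.2). No result of [2] is assumed. There are two simplifications.

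The main one is to evaluate the coefficient of the corrector **on the limiting trajectory instead of at the current position**. It then becomes a deterministic Lipschitz function of time. We never divide by a switching rate at a random point, so the process need not be kept away from the set where the rates vanish. This removes the tube and the stopping time of the corrector method, as well as the eight lemmas of [2]. What remains is one exact formula for the error, equation (B.2).

The second concerns the rates, which we regard as $U$-statistics, as in [2]. Since they decrease with the subsample size, a growing subsample can be squeezed between a fixed subsample and the full sample. This replaces a finite-population variance calculation and needs only first moments. Treating the reference point as one more parameter then covers control variates.

Beyond textbook facts, the only result we quote for the fluid limit is Hoeffding's strong law for $U$-statistics, which [2] also uses.

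Section 2 gives the setting and Section 3 states the fluid limit. Its complete proof is in Appendices A and B. Section 4 and Appendix C apply the same two lemmas to the stationary phase, and are not needed for the fluid limit.

## 2. The Zig-Zag process for Bayesian inference with i.i.d. observations

### 2.1. Subsampling and technical setup

Let $Y_1,Y_2,\dots$ be i.i.d. with law $P$ on $\mathcal Y$, defined on $(\Omega,\mathcal F,\mathbb P)$. Let $\{f(\cdot\,;x):x\in\mathbb R^d\}$ be a model, possibly misspecified, and put

$$
S(x,y)=-\nabla_x\log f(y;x),\qquad g^n(x)=\frac1n\sum_{j=1}^nS(x,Y_j),\qquad g(x)=\mathbb E_PS(x,Y).
$$

Here $\mathbb E_P$ integrates over the observations only, with all other arguments held fixed. Plain subsampling (ZZ-SS) and subsampling with control variates (ZZ-CV) use, respectively,

$$
E^j(x)=S(x,Y_j)\qquad\text{and}\qquad E^j(x)=S(x,Y_j)-S(X_n^*,Y_j)+g^n(X_n^*).
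$$

The reference points $X_n^*$ are random vectors on $\Omega$ and may depend on the data.

Fix subsample sizes $1\le m(n)\le n$ with $m(n)\to m\in\mathbb N\cup\{\infty\}$. For $u\in\{-1,1\}$ and $1\le i\le d$, the switching rates are

$$
\lambda_i^n(x,u)=n\binom{n}{m(n)}^{-1}\sum_{|J|=m(n)}\Big(\frac{u}{m(n)}\sum_{j\in J}E_i^j(x)\Big)_+, \tag{2.1}
$$

where $J$ ranges over subsets of $\{1,\dots,n\}$. The canonical Zig-Zag is ZZ-SS with $m(n)=n$, so it needs no separate treatment.

Given the data and the reference points, the Zig-Zag process $(X^n_t,V^n_t)$ takes values in $\mathbb R^d\times\{-1,1\}^d$. Its position is $X^n_t=X^n_0+\int_0^tV^n_s\,ds$. The coordinate $V^n_{t,i}$ changes sign at rate $\lambda^n_i(X^n_t,V^n_{t,i})$, and no two coordinates do so at the same time. The process does not explode, since its speed is bounded and its rates are continuous.

### 2.2. Notation and assumptions

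We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the sampler, conditional on the data and the reference points. The norm $\|\cdot\|$ is Euclidean, and derivatives are taken in $x$. The following two assumptions hold throughout.

**Assumption 2.1 (Smoothness).** Each $S(\cdot,y)$ is $C^2$, and there is $M'<\infty$ such that $\|\nabla^2S_i(x,y)\|_{op}\le M'$ for all $i,x,y$.

**Assumption 2.2 (Moments).** For some $x$, the variables $S_i(x,Y)$ and $\nabla S_i(x,Y)$, $1\le i\le d$, are $P$-integrable.

These follow from [2, Assumptions 2.1 and 2.2]. By Taylor's formula, the integrability then holds at every $x$. Moreover,

$$
|S_i(x,y)-S_i(x',y)|\le\big(\|\nabla S_i(0,y)\|+M'\rho\big)\|x-x'\|\qquad\text{for }\|x\|,\|x'\|\le\rho. \tag{2.2}
$$

## 3. Fluid limits in the transient phase

**Assumption 3.1.** In the case of ZZ-CV, $X_n^*$ converges $\mathbb P$-almost surely to a random vector $X^*$.

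In [2], $X^*$ is also required to be square integrable and independent of the data. We need neither condition.

### 3.1. Asymptotic switching rates

Let $G(x,y)=S(x,y)$ for ZZ-SS, and $G(x,y)=S(x,y)-S(X^*,y)+g(X^*)$ for ZZ-CV. Define

$$
\lambda_i(x,u)=
\begin{cases}
\mathbb E_P\Big(\dfrac um\displaystyle\sum_{j=1}^mG_i(x,Y_j)\Big)_+, & m<\infty,\\[3mm]
\big(u\,g_i(x)\big)_+, & m=\infty.
\end{cases}
$$

**Proposition 3.1** (cf. [2, Proposition 3.2]). *Under Assumptions 2.1, 2.2 and 3.1, the following holds $\mathbb P$-almost surely. For all $i$ and $u$, the function $\lambda_i(\cdot,u)$ is locally Lipschitz, and $n^{-1}\lambda^n_i(\cdot,u)\to\lambda_i(\cdot,u)$ locally uniformly.*

*Proof.* See Appendix A. ∎

### 3.2. Fluid limits

Put $q_i(x)=\lambda_i(x,1)+\lambda_i(x,-1)$ and $H=\{x:q_i(x)>0\text{ for all }i\}$. Since $a_+-(-a)_+=a$, we have $\lambda_i(x,1)-\lambda_i(x,-1)=g_i(x)$. The asymptotic drift is

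$$
b_i(x)=-\frac{g_i(x)}{q_i(x)}=\frac{\lambda_i(x,-1)-\lambda_i(x,1)}{q_i(x)}\in[-1,1],\qquad x\in H.
$$

It is locally Lipschitz on the open set $H$. For $x_0\in H$, let $(X_t)_{0\le t<\tau}$ be the maximal solution in $H$ of

$$
\dot X_t=b(X_t),\qquad X_0=x_0 .
$$

**Theorem 3.2** (cf. [2, Theorem 3.4]). *Under Assumptions 2.1, 2.2 and 3.1, the following holds $\mathbb P$-almost surely, for all $x_0\in H$ and $T<\tau$. If $X_0^n$ converges weakly to $x_0$, then $(X^n_t)_{t\le T}$ converges weakly to $(X_t)_{t\le T}$ in the uniform topology on $C([0,T],\mathbb R^d)$, whatever the initial velocities.*

*More precisely, let $K$ be the closed ball with centre $x_0$ and radius $1+T\sqrt d$, and let*

$$
\varepsilon_n=\max_{i,u}\ \sup_{x\in K}\big|n^{-1}\lambda_i^n(x,u)-\lambda_i(x,u)\big|.
$$

*There is $C<\infty$, independent of $n$ and of the initial law, such that*

$$
\mathbf E\Big[1\wedge\sup_{t\le T}\|X_t^n-X_t\|\Big]\le C\Big(\mathbf E\big[1\wedge\|X^n_0-x_0\|\big]+\varepsilon_n+n^{-1/2}\Big). \tag{3.1}
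$$

*Proof.* See Appendix B. ∎

**Remark 3.3 (Idea of the proof).** Substituting $u=1$ and $u=-1$ verifies that

$$
u-b_i(x)=\frac{2u\,\lambda_i(x,u)}{q_i(x)},\qquad x\in H. \tag{3.2}
$$

Take $u=V^n_{t,i}$ and $x=X_t$, the point on the *limiting* path. The left side is then the derivative of the error $X^n_{t,i}-X_{t,i}$. Up to $O(\|X^n_t-X_t\|+\varepsilon_n)$, the right side is a deterministic weight times $n^{-1}$ times the signed rate of flips. Upward and downward flips alternate, so their weighted signed count stays bounded. Only a martingale of order $n^{-1/2}$ is left.

## 4. The stationary phase

In this section Assumption 3.1 is replaced by the following.

**Assumption 4.1.** There are a point $\bar x\in\mathbb R^d$ and estimators $\hat x_n$ such that $\hat x_n\to\bar x$ and $\sqrt n\,g^n(\hat x_n)\to0$ in $\mathbb P$-probability.

Both this and Assumption 2.2 are contained in [2, Assumptions 2.3 and 2.4], where $\bar x$ is the minimiser of the Kullback–Leibler divergence. Let $I$ be the matrix with rows $\mathbb E_P\nabla S_i(\bar x,Y)$, and put $\xi^n_t=\sqrt n\,(X^n_t-\hat x_n)$. Below, convergence in law means weak convergence of the conditional laws in $\mathbb P$-probability, with the Skorohod topology on paths.

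### 4.1. Zig-Zag with subsampling

For ZZ-SS with $m<\infty$, we have $q_i(\bar x)=\mathbb E_P|m^{-1}\sum_{j\le m}S_i(\bar x,Y_j)|$. As in [2], these numbers are taken to be positive, so that the diagonal matrix $A$ with $A_{ii}=2/q_i(\bar x)$ is defined.

**Theorem 4.1** (cf. [2, Theorem 4.3]). *Consider ZZ-SS with $m<\infty$, under Assumptions 2.1, 2.2 and 4.1. If $\xi^n_0$ converges in law to $\nu$, then $\xi^n$ converges in law to the solution of*

$$
d\xi_t=-\tfrac12AI\xi_t\,dt+A^{1/2}dB_t,\qquad\xi_0\sim\nu,
$$

*where $B$ is a standard Brownian motion.*

*Proof.* See Appendix C.1. ∎

### 4.2. Zig-Zag with control variates

**Theorem 4.2** (cf. [2, Theorems 4.6 and 4.9]). *Consider ZZ-CV under Assumptions 2.1, 2.2 and 4.1. Suppose that $\xi^*_n=\sqrt n\,(X_n^*-\hat x_n)\to\xi^*$ in $\mathbb P$-probability, and that $(\xi_0^n,V_0^n)$ converges in law to $\mu$. Then $(\xi^n_{t/\sqrt n},V^n_{t/\sqrt n})_{t\ge0}$ converges in law to the Zig-Zag process with initial law $\mu$ and rates*

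$$
\tilde\lambda_i(\xi,u)=
\begin{cases}
\mathbb E_P\Big(\dfrac um\displaystyle\sum_{j=1}^m\big\{(\xi-\xi^*)\cdot\nabla S_i(\bar x,Y_j)+(I\xi^*)_i\big\}\Big)_+, & m<\infty,\\[3mm]
\big(u\,(I\xi)_i\big)_+, & m=\infty.
\end{cases}
$$

*Proof.* See Appendix C.2. ∎

## 5. Discussion

The averaging argument uses nothing about the statistical model. It applies whenever the $i$-th rate depends on the velocity only through its $i$-th coordinate, and the normalised rates converge locally uniformly to locally Lipschitz limits. The model enters only through Proposition 3.1, which needs an integrable score with an integrable local Lipschitz constant. In the transient phase, the bound on third derivatives serves only to supply these properties.

The estimate (3.1) separates the error $\varepsilon_n$ due to the data from the error $n^{-1/2}$ due to the sampler. Like the theorem of [2], it says nothing about times after $\tau$, and its constant may blow up as $T\uparrow\tau$. For motion along the sets where the canonical rates vanish, see [1].

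## Appendix A. Asymptotic switching rates

### A.1. A law of large numbers for subsample averages

Hoeffding's strong law [12] states that if $h:\mathcal Y^k\to\mathbb R$ is symmetric and $P^{\otimes k}$-integrable, then

$$
\binom nk^{-1}\sum_{1\le j_1<\dots<j_k\le n}h(Y_{j_1},\dots,Y_{j_k})\longrightarrow\mathbb E_Ph(Y_1,\dots,Y_k)\qquad\text{almost surely.}
$$

**Lemma A.1.** *Let $\phi:\mathbb R^p\times\mathcal Y\to\mathbb R$ be such that each $\phi(\theta,\cdot)$ is $P$-integrable. Suppose that on every ball, $\phi(\cdot,y)$ is Lipschitz with a $P$-integrable constant $L(y)$. Define*

$$
\Lambda_{n,k}(\theta)=\binom nk^{-1}\sum_{|J|=k}\Big(\frac1k\sum_{j\in J}\phi(\theta,Y_j)\Big)_+,\qquad
\Lambda_k(\theta)=\mathbb E_P\Big(\frac1k\sum_{j=1}^k\phi(\theta,Y_j)\Big)_+,
$$

*and $\Lambda_\infty(\theta)=(\mathbb E_P\phi(\theta,Y))_+$. Then, almost surely, the functions $\Lambda_{n,m(n)}$ are Lipschitz on each ball uniformly in $n$, and converge locally uniformly to $\Lambda_m$. In particular, $\Lambda_m$ is locally Lipschitz.*

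*Proof.* First fix $\theta$. If $m<\infty$, then $m(n)=m$ eventually, and almost sure convergence at $\theta$ is Hoeffding's law.

Let $m=\infty$. For $k\le l$, the mean over a set of size $l$ is the average of the means over its subsets of size $k$. Jensen's inequality therefore gives $\Lambda_{n,l}\le\Lambda_{n,k}$. Hence, for each fixed $k$ and all large $n$,

$$
\Lambda_{n,n}(\theta)\le\Lambda_{n,m(n)}(\theta)\le\Lambda_{n,k}(\theta).
$$

Almost surely, the left side tends to $\Lambda_\infty(\theta)$ by the strong law of large numbers, and the right side tends to $\Lambda_k(\theta)$ by Hoeffding's law. Also $\Lambda_k(\theta)\to\Lambda_\infty(\theta)$ as $k\to\infty$, by the law of large numbers in $L^1$. So convergence at $\theta$ holds in this case too.

On a given ball, $\Lambda_m$ has Lipschitz constant at most $\mathbb E_PL(Y)$. Every $\Lambda_{n,k}$ has Lipschitz constant at most $n^{-1}\sum_{j\le n}L(Y_j)$, which is almost surely bounded in $n$. Almost sure convergence at all rational $\theta$ therefore gives uniform convergence on the ball. Countably many balls exhaust $\mathbb R^p$. ∎

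### A.2. Proof of Proposition 3.1

By (2.2), Lemma A.1 applies to $\phi(x,y)=uS_i(x,y)$. This proves the proposition for ZZ-SS. Taking subsamples of size one and subtracting the cases $u=\pm1$ also shows that, almost surely, $g^n\to g$ locally uniformly, with $g$ continuous.

For ZZ-CV, apply the lemma with $\theta=(x,r,c)\in\mathbb R^{2d+1}$ and $\phi(\theta,y)=u\{S_i(x,y)-S_i(r,y)+c\}$. Then

$$
n^{-1}\lambda^n_i(x,u)=\Lambda_{n,m(n)}\big(x,X_n^*,g_i^n(X_n^*)\big),\qquad
\lambda_i(x,u)=\Lambda_m\big(x,X^*,g_i(X^*)\big).
$$

Almost surely $X_n^*\to X^*$, and hence $g^n(X_n^*)\to g(X^*)$. The claim follows because the convergence in the lemma is locally uniform in $\theta$ and $\Lambda_m$ is locally Lipschitz. ∎

## Appendix B. Fluid limits in the transient phase

Fix the data and the reference points.

### B.1. Alternation of flips

**Lemma B.1.** *Start the Zig-Zag process from a fixed state, and fix $i$ and $T$. Let $(w_t)_{t\le T}$ be deterministic or adapted, with paths that are bounded by a constant $\kappa$ and are $\kappa$-Lipschitz. Then, for $t\le T$,*

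$$
\frac2n\int_0^tw_sV^n_{s,i}\,\lambda^n_i(X^n_s,V^n_{s,i})\,ds=M_{t,i}+R_{t,i},\qquad|R_{t,i}|\le\frac{\kappa(2+T)}n. \tag{B.1}
$$

*Here $M_{\cdot,i}$ is a square-integrable martingale starting at $0$, with*

$$
\langle M_{\cdot,i}\rangle_t=\frac4{n^2}\int_0^tw_s^2\,\lambda^n_i(X^n_s,V^n_{s,i})\,ds.
$$

*It jumps only when $V^n_{\cdot,i}$ does, and by at most $2\kappa/n$.*

*Proof.* Let $N$ count the flips of $V^n_{\cdot,i}$, so that $dV^n_{s,i}=-2V^n_{s-,i}\,dN_s$. The intensity of $N$ is bounded on $[0,T]$. Hence the compensated integral

$$
M_{t,i}=-\frac2n\int_0^tw_sV^n_{s-,i}\big(dN_s-\lambda^n_i(X^n_s,V^n_{s,i})\,ds\big)
$$

is a martingale with the stated bracket and jumps. Integration by parts gives the remainder:

$$
nR_{t,i}=-\int_0^tw_s\,dV^n_{s,i}=w_0V^n_{0,i}-w_tV^n_{t,i}+\int_0^t\dot w_sV^n_{s,i}\,ds.
$$

This is at most $\kappa(2+T)$ in absolute value. ∎

### B.2. Proof of Theorem 3.2

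Work on the almost sure event of Proposition 3.1, on which $\varepsilon_n\to0$. It suffices to prove (3.1). By conditioning, we may take the initial state to be fixed. We may also assume $\|X_0^n-x_0\|\le1$, since otherwise (3.1) holds for any $C\ge1$. Each coordinate of $X^n$ and of $X$ has speed at most one, so both paths lie in $K$ up to time $T$. Below, $C$ denotes constants independent of $n$ and of the initial state.

The function $s\mapsto q_i(X_s)$ is positive and Lipschitz on $[0,T]$. Thus the deterministic weight

$$
w_{s,i}=1/q_i(X_s)
$$

is bounded and Lipschitz. Put $D_t=X^n_t-X_t$. By (3.2) and then (B.1),

$$
\begin{aligned}
D_{t,i}-D_{0,i}&=\int_0^t\big(V^n_{s,i}-b_i(X_s)\big)\,ds=2\int_0^tw_{s,i}V^n_{s,i}\,\lambda_i(X_s,V^n_{s,i})\,ds\\
&=M_{t,i}+R_{t,i}+2\int_0^tw_{s,i}V^n_{s,i}\Big[\lambda_i(X_s,V^n_{s,i})-n^{-1}\lambda^n_i(X^n_s,V^n_{s,i})\Big]ds.
\end{aligned} \tag{B.2}
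$$

Since $\lambda_i(\cdot,\pm1)$ is Lipschitz on $K$, the term in square brackets is at most $C\|D_s\|+\varepsilon_n$ in absolute value. Therefore

$$
\|D_t\|\le\|D_0\|+\sup_{s\le T}\|M_s\|+C(n^{-1}+\varepsilon_n)+C\int_0^t\|D_s\|\,ds,\qquad t\le T.
$$

On $K$ we have $\lambda_i^n\le(C+\varepsilon_n)n$, so Doob's inequality gives

$$
\mathbf E\sup_{s\le T}\|M_s\|^2\le4\sum_{i=1}^d\mathbf E\langle M_{\cdot,i}\rangle_T\le\frac{C(1+\varepsilon_n)}n .
$$

Applying Gronwall's inequality pathwise and taking expectations, we obtain

$$
\mathbf E\sup_{t\le T}\|D_t\|\le C\big(\|D_0\|+\varepsilon_n+n^{-1/2}\big).
$$

This proves (3.1) and the theorem. ∎

## Appendix C. Proofs for the stationary phase

Every subsequence has a further subsequence along which the hypotheses of convergence in $\mathbb P$-probability hold almost surely. It suffices to argue along such a subsequence, with the data and the reference points fixed outside a null set. By Skorohod's representation of the initial laws and bounded convergence, we may also take the initial states to be deterministic, with $\xi_0^n\to\xi_0$. The initial velocities are then arbitrary in Theorem 4.1 and eventually constant in Theorem 4.2. Terms written $o(1)$ are bounded by null sequences that do not depend on the path of the sampler.

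Write $x_n(\xi)=\hat x_n+\xi/\sqrt n$. By Assumption 2.1,

$$
\Big|\sqrt n\big\{S_i(x_n(\xi),y)-S_i(\hat x_n,y)\big\}-\xi\cdot\nabla S_i(\bar x,y)\Big|\le M'\|\xi\|\Big(\|\hat x_n-\bar x\|+\frac{\|\xi\|}{\sqrt n}\Big). \tag{C.1}
$$

Average over $y=Y_1,\dots,Y_n$. Assumption 4.1 and the strong law of large numbers give

$$
\sqrt n\,g^n(x_n(\xi))=I\xi+o(1)(1+\|\xi\|),\qquad\text{uniformly for }\|\xi\|\le n^{1/4}. \tag{C.2}
$$

### C.1. Proof of Theorem 4.1

Here the weight is evaluated at the current position. The argument is thus the corrector argument of [4, 2], in integrated form.

We use the following case of the martingale central limit theorem [9, Chapter 7, Theorem 1.4]. Let $W^n$ be square-integrable martingales in $\mathbb R^d$ starting at $0$, with continuous brackets and with jumps bounded by constants tending to $0$. If $\langle W^n_{\cdot,i},W^n_{\cdot,j}\rangle_t\to A_{ij}t$ in probability for all $i,j,t$, then $W^n$ converges in law to $A^{1/2}B$.

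Let $q^n_i(x)=n^{-1}\{\lambda_i^n(x,1)+\lambda_i^n(x,-1)\}$. By (2.1), $\lambda_i^n(x,1)-\lambda_i^n(x,-1)=ng_i^n(x)$, so

$$
2n^{-1}\lambda_i^n(x,u)=q_i^n(x)+u\,g_i^n(x). \tag{C.3}
$$

Consider the balls $\{x_n(\xi):\|\xi\|\le n^{1/4}\}$, which shrink to $\bar x$. On them, $g^n\to0$ uniformly by (C.2). By Lemma A.1, the $q_i^n$ are Lipschitz there uniformly in $n$, and converge uniformly to $2/A_{ii}$.

Fix $T$ and let $\sigma=\inf\{t:\|\xi^n_t\|\ge n^{1/4}\}$. For large $n$, Lemma B.1 applies to the weights $1/q_i^n(X^n_{s\wedge\sigma})$, with $\kappa$ independent of $n$. By (C.3), for $t\le T\wedge\sigma$ the left side of (B.1) equals

$$
X^n_{t,i}-X^n_{0,i}+\int_0^t\frac{g^n_i(X^n_s)}{q^n_i(X^n_s)}\,ds.
$$

Multiply by $\sqrt n$, set $W^n_t=\sqrt n\,M_{t\wedge\sigma}$, and use (C.2). This gives

$$
\xi^n_t+\frac12\int_0^tAI\xi^n_s\,ds=\xi_0+W^n_t+o(1)\Big(1+\int_0^t\|\xi^n_s\|\,ds\Big),\qquad t\le T\wedge\sigma. \tag{C.4}
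$$

The jumps of $W^n$ are $O(n^{-1/2})$, and different coordinates never jump together. By Lemma B.1 and (C.3),

$$
\langle W^n_{\cdot,i},W^n_{\cdot,j}\rangle_t=(A_{ij}+o(1))(t\wedge\sigma).
$$

The inequalities of Doob and Gronwall, applied to (C.4), bound $\mathbf E\sup_{t\le T\wedge\sigma}\|\xi^n_t\|$ uniformly in $n$. Hence $\mathbf P(\sigma\le T)=O(n^{-1/4})$, and the last term of (C.4) tends to zero in probability, uniformly in $t$.

By the martingale central limit theorem, the left side of (C.4) now converges in law in $C([0,T],\mathbb R^d)$ to $\xi_0+A^{1/2}B$. By Gronwall's inequality, the solution $\xi$ of $\xi_t+\frac12\int_0^tAI\xi_s\,ds=z_t$ depends continuously on the path $z$ in the uniform norm. The continuous mapping theorem completes the proof. ∎

### C.2. Proof of Theorem 4.2

The process $(\xi^n_{t/\sqrt n},V^n_{t/\sqrt n})$ is a Zig-Zag process with rates $\tilde\lambda_i^n(\xi,u)=n^{-1/2}\lambda_i^n(x_n(\xi),u)$. Apply (C.1) at $\xi$ and at $\xi_n^*$, and (C.2) at $\xi_n^*$. This gives

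$$
\sqrt n\,E_i^j(x_n(\xi))=(\xi-\xi_n^*)\cdot\nabla S_i(\bar x,Y_j)+(I\xi^*)_i+o(1),
$$

uniformly in $j$ and locally uniformly in $\xi$. Lemma A.1, with $\theta=(a,c)$ and $\phi(\theta,y)=u\{a\cdot\nabla S_i(\bar x,y)+c\}$, then shows that $\tilde\lambda_i^n\to\tilde\lambda_i$ locally uniformly and that $\tilde\lambda_i$ is continuous.

We finish with the standard synchronous coupling (see, e.g., [8]). Drive this process and the claimed limit by the same $d$ independent Poisson random measures of unit intensity on $[0,\infty)^2$. In each process, coordinate $i$ flips at time $t$ if the $i$-th measure has an atom $(t,z)$ with $z$ below the current rate.

For large $n$ the initial velocities agree. As long as the velocities agree, the positions differ by exactly $\xi_0^n-\xi_0$, and up to time $T$ they lie in a fixed compact set. During this period the corresponding rates therefore differ by at most some $\delta_n\to0$. The velocities can separate only at an atom lying between two corresponding rates, which occurs by time $T$ with probability at most $dT\delta_n$. Outside this event, the two paths are at distance $\|\xi_0^n-\xi_0\|\to0$ throughout $[0,T]$. ∎
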